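\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathop{\bf E}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Zero-Error Capacity Threshold for\\ Binary Deletion Channels with Unequal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial deletion channels in which the cost of a deletion depends on the deleted symbol. For the binary alphabet and every convex budget that allows both symbols to be deleted, we determine exactly when the zero-error capacity is positive. For example, suppose that $d_0$ zeros and $d_1$ ones may be deleted from $n$ bits whenever $d_0/a_0+d_1/a_1\le n$. Then the capacity is positive if and only if $(1+a_0)(1+a_1)<2$. The known threshold $\sqrt2-1$ is the case $a_0=a_1$. For the ordinary channel we find the exact threshold for binary codes of every relative weight. For alphabets of size $q\ge3$ we give a sufficient condition and a necessary condition, which do not coincide. With equal costs, the latter bounds the threshold by $1-2/(q+q^{2/3})$.
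\end{abstract}

\section{Introduction}

A deletion channel removes symbols from a string and closes up the gaps. If 0110100 is sent and its second and fifth bits are removed, the receiver sees 01000. In the \emph{adversarial} deletion channel, any $pn$ of the $n$ symbols may be removed, and the receiver must always identify the codeword. The \emph{threshold} is the supremum of the $p$ for which this is possible with exponentially many codewords.

Kash, Mitzenmacher, Thaler and Ullman \cite{KMTU} asked for the binary threshold. They proved that it is at least $1-\gamma$, where $\gamma n$ is the asymptotic length of the longest common subsequence (LCS) of two strings drawn from a symmetric first-order Markov chain. For uniform strings this gave $0.1731$. Bukh, Guruswami and H{\aa}stad \cite{BGH} proved the lower bound $1-2/(q+\sqrt q)$ for $q$ symbols, which is $\sqrt2-1$ when $q=2$. Guruswami, He and Li \cite{GHL} showed that the binary threshold is below $1/2$, and Hamai \cite{Hamai} recently showed that it equals $\sqrt2-1$. For $q\ge3$, restricting to the two most frequent symbols as in \cite{GHL} turns Hamai's theorem into the upper bound $1-(4-2\sqrt2)/q$.

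The binary constant therefore cannot be improved. It describes only one channel, however, in which a zero and a one are equally easy to delete. We show that it is one point on a curve, and we determine the whole curve.

Formally, let $\Sigma$ be an alphabet of size $q$. A \emph{budget} is a compact convex set $\cP\subset\R_{\ge0}^\Sigma$ that contains a strictly positive vector and is closed under decreasing coordinates. The adversary chooses an integer vector $d\in n\cP$ and deletes any $d_c$ copies of each symbol $c$. A codebook $\cC\subseteq\Sigma^n$ is \emph{valid} if no two codewords can produce the same output. The \emph{capacity} is $\limsup \frac1n\log_2|\cC|$ for the largest valid codebooks. For a strictly positive vector $a$, put
\[
\cS(a)=\Bigl\{d\ge0:\ \sum_c d_c/a_c\le1\Bigr\},\qquad \bar a_c=\max(1-a_c,0).
\]
The ordinary channel has budget $\cS(p,\dots,p)$.

Our main result, Theorem~\ref{thm:main}, says that a binary budget has positive capacity exactly when it lies in some $\cS(a_0,a_1)$ with
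\[
(1+a_0)(1+a_1)<2 .
\]
For instance, if up to $p_0n$ zeros and up to $p_1n$ ones may be deleted, with $p_0,p_1>0$, the condition is
\[
p_0+p_1+2\sqrt{2p_0p_1}<1 .
\]
For general $q$, the budget $\cS(a)$ has positive capacity if $\|\bar a\|_1+\|\bar a\|_2>2$, and zero capacity if $\|\bar a\|_1+\|\bar a\|_{3/2}\le2$. We do not close this gap for $q\ge3$.

The proofs go through weighted common subsequences. For $\omega\in\R^\Sigma_{\ge0}$, let $L_\omega(x,y)$ be the largest weight of a common subsequence of $x$ and $y$, where the symbol $c$ weighs $\omega_c$. The \emph{count vector} of a string lists how often each symbol occurs. We write $\omega\pi$ for the coordinatewise product. For $u\in\R^\Sigma_{\ge0}$ and $r\in\{2,3\}$, define $\sigma_r(u)$ as the solution $\sigma\ge0$ of
\[
\sum_c (u_c-\sigma)_+^r=\sigma^r .
\]
This is the gauge of the convex set $\{u:\sum_c(u_c-1)_+^r\le1\}$. It is therefore homogeneous, subadditive and Lipschitz, and it is nondecreasing. For two symbols,
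\begin{equation}\label{eq:sigma}
\sigma_2(u_0,u_1)=
\begin{cases}
u_0+u_1-\sqrt{2u_0u_1} & \text{if } \max(u_0,u_1)\le2\min(u_0,u_1),\\
\max(u_0,u_1)/2 & \text{otherwise.}
\end{cases}
\end{equation}

Section~\ref{sec:codes} constructs large codebooks with symbol frequencies $\pi$ in which $L_\omega$ is at most about $2\sigma_2(\omega\pi)n$. Section~\ref{sec:lcs} bounds $L_\omega$ from below for any stationary ergodic source. Section~\ref{sec:sources} transfers this bound to arbitrary codebooks, reversing the passage from sources to codes in \cite{KMTU}.

\section{A Construction: Runs at Nested Scales}
\label{sec:codes}

The codes of \cite{BGH} are built from long regions that favor one symbol and contain short runs of the others. Strings with longer regions use shorter runs. We keep this design, and choose the proportions to suit arbitrary weights and frequencies.

\begin{theorem}\label{thm:codes}
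Let $\pi$ be a probability vector, let $\omega$ be strictly positive, and let $\eps>0$. There is an $R>0$ such that, for all large $n$, there is a set of at least $2^{Rn}$ strings of length $n$ with the following properties. They have a common count vector $\pi n+O(1)$, and any two of them satisfy
\[
L_\omega(x,y)\le(2\sigma_2(\omega\pi)+\eps)n .
\]
\end{theorem}

\begin{proof}
Put $u=\omega\pi$, and scale $\omega$ so that $\sigma_2(u)=1$. Let $z_c=(u_c-1)_+$ and $b_c=u_c-z_c\le1$, so that $\sum_c z_c^2=1$. Call $c$ \emph{heavy} if $z_c>0$. We choose a small $\delta>0$, large integers $\kappa$ and $K$, and then a large integer $B$. Implicit constants do not depend on $B$ or $n$.

For each heavy $c$, let $R_c$ consist of one run of each symbol $d$, of length
\[
\bigl\lfloor \kappa\,(z_c^2b_d+z_c\mathbf 1[d=c])/\omega_d\bigr\rfloor .
\]
Together the strings $R_c$ contain at most $\kappa\pi_d$ copies of $d$. Their total length $\kappa'$ lies between $\kappa-q^2$ and $\kappa$. Put $\rho=\kappa/\kappa'$.

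For $1\le k\le K$ we build a string $S_k$. A \emph{$c$-unit} is $R_c$ with every symbol repeated $B^{K-k}$ times. A \emph{$c$-region} consists of $B^{2k}$ such units. A \emph{period} consists of one region for each heavy symbol, in a fixed order. Finally, $S_k$ consists of $B^{K+1-k}$ periods. Every $S_k$ has length $m=\kappa'B^{2K+1}$.

We claim that for $k>l$ and any intervals $I,J$,
\begin{equation}\label{eq:inner}
L_\omega(S_k[I],S_l[J])\le\rho(|I|+|J|)+O(m/B).
\end{equation}
Spread a mass of $\kappa z_c^2B^{K-k}$ evenly over each $c$-unit of $S_k$, and let $F(I)$ be the mass of $I$. The mass of a period is $\rho$ times its length, so $F(I)\le\rho|I|+O(m/B)$. In an interval $I'$ inside a $c$-region, the copies of any $d\ne c$ weigh at most $F(I')+O(B^{K-k})$. The copies of $c$ weigh at most $(u_c/z_c)F(I')+O(B^{K-k})$.

Split the matched pairs of a common subsequence into maximal groups that lie in one region of $S_k$ and one run of $S_l$. There are $O(m/B^{K-l})$ groups, and they span disjoint intervals of $S_k$. Take a group of weight $w$ that spans an interval $I'$ of a $c$-region. If its symbol is not $c$, then $w\le F(I')+O(B^{K-k})$. If its symbol is $c$, then
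\[
w=\frac{z_c}{u_c}\,w+\frac{w}{u_c}\le F(I')+O(B^{K-k})+\frac w{u_c}.
\]
If the groups of this region together span $J'$ in $S_l$, their terms $w/u_c$ sum to at most $\rho|J'|+O(B^{K+l})$. There are $O(m/B^{K+k})$ regions, and their intervals $J'$ are disjoint. Since $k>l$, both kinds of error terms sum to $O(m/B)$. This proves \eqref{eq:inner}.

Now let $t=\lfloor n/(\rho m)\rfloor$. A string in $\{1,\dots,K\}^t$ has a common subsequence of length at least $\delta t$ with at most $4^tK^{t-\delta t}$ strings. If $K^\delta\ge8$, a greedy choice therefore gives $2^t$ \emph{outer} strings with pairwise LCS below $\delta t$. In each of them, replace every symbol $k$ by the block $S_k$.

A common subsequence of two resulting strings uses at most $2t$ pairs of blocks. By \eqref{eq:inner}, the pairs with different outer symbols contribute weight at most $2\rho mt+O(tm/B)\le 2n+O(n/B)$. Keeping every $m$th one of the remaining matches gives a common subsequence of the outer strings. So there are at most $\delta n$ remaining matches.

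Each symbol $d$ occurs at most $\pi_dn$ times, and equally often in all the strings. We can therefore reach length $n$ and count vector $\pi n+O(1)$ by appending a common suffix of length at most $q^2n/\kappa+m$. Suitable choices of $\delta$, $\kappa$ and $B$ make all the errors total less than $\eps n$.
\end{proof}

For uniform $\pi$ and unit weights, $2\sigma_2(\pi)=2/(q+\sqrt q)$, and we recover the bound of \cite{BGH}.

\section{A Lower Bound on Longest Common Subsequences}
\label{sec:lcs}

Let $X$ and $Y$ be independent samples of a stationary ergodic source $\mu$ on $\Sigma$. By superadditivity, the limit
\[
\gamma_\omega(\mu)=\lim_{n\to\infty}\tfrac1n\E L_\omega(X_1\cdots X_n,\,Y_1\cdots Y_n)
\]
exists.

\begin{theorem}\label{thm:source}
Let $\mu$ be stationary and ergodic with symbol frequencies $\pi$. Let $\omega\ge0$ and $u=\omega\pi$. Then
\begin{enumerate}
\item[(a)] $\gamma_\omega(\mu)\ge2\sigma_3(u)$;
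\item[(b)] $\gamma_\omega(\mu)\ge2\sigma_2(u_c,u_d)$ for any two distinct symbols $c,d$.
\end{enumerate}
\end{theorem}

Part (a) builds on the idea of labelling a symbol by its three pairwise LCS values, which Beame and Huynh-Ngoc \cite{BH} used for permutations. Part (b) uses the two bounded walks and the grid function of Hamai \cite{Hamai}, in continuous form. Both parts rely on the following fact. If $f,g:[0,T]^k\to\R^k$ have bounded Lipschitz constants and $|f-g|\le D$, then
\begin{equation}\label{eq:jac}
\int\det\nabla f=\int\det\nabla g+O(DT^{k-1}).
\end{equation}
Indeed, the integral of a Jacobian depends only on the boundary values (see \cite[Section 8.1]{Evans}; the Lipschitz case follows by mollification). We can make $f$ agree with $g$ on the boundary by interpolating on a collar of width $D$, which keeps the Lipschitz constant bounded.

\begin{proof}
The case $u=0$ is trivial, so scale $\omega$ to make $\sum_cu_c=1$. Put $\sigma=\gamma_\omega(\mu)/2\le1/2$.

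\medskip\noindent\textbf{A bound for all substrings.}
Fix positive integers $i,j$. By Kingman's subadditive ergodic theorem \cite{Kingman}, $L_\omega(X_1\cdots X_{ik},Y_1\cdots Y_{jk})/k$ converges almost surely and in mean. The limit is unchanged when either sequence is shifted, so by ergodicity it is a constant $g(i,j)$. Symmetry and concatenation give
\[
2g(i,j)=g(i,j)+g(j,i)\le g(i+j,i+j)=2\sigma(i+j).
\]
Cut $\{1,\dots,n\}$ into a large fixed number of equal parts, and round intervals outward to unions of parts. By stationarity we find that, with probability tending to one,
\begin{equation}\label{eq:rect}
L_\omega(X[I],Y[J])\le\sigma(|I|+|J|)+o(n)\quad\text{for all intervals } I,J\subseteq\{1,\dots,n\}.
\end{equation}
By the ergodic theorem, we may also require that every interval $I$ contain $\pi_c|I|+o(n)$ copies of each $c$. Fix an integer $N$. For each large $n$, choose $N$ strings that have these frequencies and pairwise satisfy \eqref{eq:rect}.

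\medskip\noindent\textbf{A potential function.}
Draw each string on the real line, giving every copy of $c$ an interval of length $\omega_c$. Position $i$ lands at $i+o(n)$. Truncate all the drawings to $[0,T]$, where $T=n-o(n)$. For two drawings $x,y$, the \emph{match set} is $\{(s,t):x(s)=y(t)\}$. A \emph{chain} is a finite sequence of segments $\{(s+r,t+r):0<r<\lambda\}$ in the match set. Each segment carries one symbol and starts weakly above and to the right of the end of the previous one. The length of a chain is the sum of its $\lambda$'s.

Split a chain into maximal groups of consecutive segments with the same symbol. A group of length $\lambda$ and symbol $c$ overlaps at least $\lambda/\omega_c$ copies of $c$ in each string, and no copy is overlapped by two groups. So a chain yields a common subsequence whose weight is at least the length of the chain. Hence, for some $D=o(T)$, every chain in a rectangle $I\times J$ has length at most $\sigma(|I|+|J|)+D$. We also choose $D$ so that each symbol $c$ occupies a length within $D$ of $u_c|I|$ in every interval $I$.

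Let $\ell(s,t)$ be the supremum of $\sigma(s'+t')+\lambda$ over $0\le s'\le s$, $0\le t'\le t$, and lengths $\lambda$ of chains in $[s',s]\times[t',t]$. Then $\ell$ is nondecreasing and $1$-Lipschitz in each variable, and
\begin{equation}\label{eq:pot}
0\le\ell(s,t)-\sigma(s+t)\le D,\qquad \ell_s+\ell_t\ge1\ \text{ a.e.\ on the match set}.
\end{equation}
The last inequality follows by appending a short segment to a chain.

\medskip\noindent\textbf{Proof of (a).}
Write $\ell^{kl}$ for the potential of the $k$th and $l$th drawings, so that $\ell^{kl}(s,t)=\ell^{lk}(t,s)$. For points $v=(k,s)$ and $v'=(l,t)$ of different drawings, put $e(v,v')=\ell^{kl}_t(s,t)\ge0$. The map
\[
(s_1,s_2,s_3)\longmapsto\bigl(\ell^{12}(s_1,s_2),\ \ell^{23}(s_2,s_3),\ \ell^{31}(s_3,s_1)\bigr)
\]
has Jacobian $e_{12}e_{23}e_{31}+e_{21}e_{32}e_{13}$, where $e_{kl}=e((k,s_k),(l,s_l))$. By \eqref{eq:jac} and \eqref{eq:pot},
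\begin{equation}\label{eq:tri}
\iiint(e_{12}e_{23}e_{31}+e_{21}e_{32}e_{13})=(2\sigma^3+o(1))T^3 .
\end{equation}
The same holds for any three distinct drawings.

Fix $c$ with $u_c>\sigma$, and let $V_c$ be the set of points with symbol $c$ in all $N$ drawings. On $V_c$ define $\tau(v,v')=e(v,v')/(e(v,v')+e(v',v))$ across drawings, and $\tau=1/2$ within a drawing. Then $\tau(v,v')+\tau(v',v)=1$, and $\tau\le e$ across drawings by \eqref{eq:pot}. Give $V_c$ the uniform probability measure, and let $\alpha(v)=\E_{v'}\tau(v,v')$. The integral of $e(v,\cdot)$ over one drawing is at most $\sigma T+D$. So $\alpha\le1-\delta$ for some
\[
\delta=1-\sigma/u_c-O(1/N)-o(1),
\]
which is positive for large $N$ and $n$. Also $\delta\le1/2$, because $\E\alpha=1/2$.

We now use the classical count of cyclic triangles in a tournament. For three independent points of $V_c$,
\[
\E(\tau_{12}\tau_{23}\tau_{31}+\tau_{21}\tau_{32}\tau_{13})
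=\E(1-\tau_{12}\tau_{13}-\tau_{21}\tau_{23}-\tau_{31}\tau_{32})=1-3\E\alpha^2 .
\]
The integral of $\alpha$ over a set of measure $\beta$ is at most $\beta-\beta^2/2$. Thus $f(\theta)=\E(\alpha-\theta)_+$ is at most $(1-\theta)^2/2$ on $[0,1]$. The function $f$ is convex and vanishes from $1-\delta$ on, so its integral over $[1-2\delta,1]$ is at most $\delta f(1-2\delta)/2\le\delta^3$. Therefore
\[
\E\alpha^2=2\int_0^1f\le\frac{1-8\delta^3}{3}+2\delta^3,
\qquad\text{that is,}\qquad 1-3\E\alpha^2\ge2\delta^3 .
\]
Only an $O(1/N)$ fraction of triples have two points in the same drawing, and the sets $V_c$ are disjoint. Sum over $c$ and compare with \eqref{eq:tri}. Letting $n\to\infty$ and then $N\to\infty$ gives $\sum_c2(u_c-\sigma)_+^3\le2\sigma^3$. This is (a).

\medskip\noindent\textbf{Proof of (b).}
Since $\gamma_\omega$ is nondecreasing in $\omega$, we may assume from the start that all other symbols have weight zero. Call the two symbols $0$ and $1$, with $u_0\le u_1$. By (a) we have $\sigma\ge u_1/2>0$, which settles the case $\sigma\ge u_0$. So suppose that $0<\sigma<u_0$, and take two drawings $x,y$.

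Let $U(s)$ be a walk in $[0,M]$ that starts at $M$ and reads $x$ from left to right. It moves up at unit speed on the symbol $1$ and down at unit speed on the symbol $0$. It \emph{stalls} whenever that move would leave $[0,M]$. Let $V(t)$ be the same walk reading $y$ from right to left. Let $P(s)$ be the upward distance covered by $U$ on $[0,s]$, and $Q(t)$ that covered by $V$ on $[t,T]$. Write $P=P(T)$ and $Q=Q(0)$.

As $x$ has finitely many runs, $P$ is a continuous function of $M$, and it vanishes at $M=0$. In any interval, the zeros exceed the ones by at most $2D$. So for $M=2D$ the walk never stalls at $0$, and $P\ge u_0T-3D>\sigma T$. We may therefore choose $M\in(0,2D]$ with
\[
P=\sigma T .
\]
Define
\[
h(s,t)=s-P(s)+(T-t)-Q(t)+(U(s)+V(t)-M)_+ .
\]
Almost everywhere, $h_s=0$ if $x(s)=1$ and $U+V<M$, or if $x(s)=0$ and $U+V>M$. In all other cases, including stalls, $h_s=1$. The same description holds for $-h_t$, with $y(t)$ in place of $x(s)$. So $h_s=-h_t=1$ on the match set, outside an exceptional part where either both symbols are $1$ and $U+V<M$, or both are $0$ and $U+V>M$.

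Both walks are moving on the exceptional part. Let $A(\xi)$ and $A'(\eta)$ count the upward crossings of level $\xi$ by $U$ and of level $\eta$ by $V$. At each level, the downward crossings exceed the upward ones by at most one. So the exceptional area is at most
\[
\iint_{\xi+\eta<M}A(\xi)A'(\eta)+\iint_{\xi+\eta>M}(A(\xi)+1)(A'(\eta)+1)\le(P+M)(Q+M),
\]
where $\xi,\eta\in[0,M]$.

The Jacobian $h_s\ell_t-h_t\ell_s$ is nonnegative, and by \eqref{eq:pot} it is at least $1$ on the rest of the match set. By \eqref{eq:jac}, replacing $\ell$ by $\sigma(s+t)$ changes its integral by $o(T^2)$. Hence
\[
(u_0^2+u_1^2)T^2-PQ\le\sigma\iint(h_s-h_t)+o(T^2)=\sigma T(2T-P-Q)+o(T^2).
\]
Since $P=\sigma T$, the terms containing $Q$ cancel. In the limit we obtain $u_0^2+u_1^2\le2\sigma-\sigma^2$. As $u_0+u_1=1$, this says that $(u_0-\sigma)^2+(u_1-\sigma)^2\le\sigma^2$, which is (b).
\end{proof}

\section{Using Stationary Sources to Bound Codebooks}
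\label{sec:sources}

Let $\Gamma(u)$ be the largest of the lower bounds in Theorem~\ref{thm:source}. It is nondecreasing, homogeneous, subadditive and Lipschitz. Let $\Delta$ be the set of weights $\omega\ge0$ with $\sum_c\omega_c=1$. We now show that every large codebook contains a pair that meets this bound for all weights at once. As in \cite{GHL,Hamai}, we find the pair by recording local statistics.

\begin{lemma}\label{lem:pair}
Let $R,\eps>0$. Suppose that for infinitely many $n$ we have a set $\cC_n\subseteq\Sigma^n$ of at least $2^{Rn}$ strings with a common count vector $(\pi+o(1))n$. Then for infinitely many $n$ there are distinct $x,y\in\cC_n$ with the following properties.
\begin{enumerate}
\item[(a)] $L_\omega(x,y)\ge(\Gamma(\omega\pi)-\eps)n$ for all $\omega\in\Delta$.
\item[(b)] If $z\in\R^\Sigma$ satisfies $\omega\cdot z\le\Gamma(\omega\pi)$ for all $\omega\in\Delta$, then $x$ and $y$ have a common subsequence with at least $(z_c-\eps)n$ copies of each $c$.
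\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove this with $O(\eps)$ in place of $\eps$. Read a uniformly random codeword cyclically from a uniformly random position. This gives a stationary process, and along a subsequence these processes converge weakly to a stationary process $\nu$. By the ergodic decomposition theorem, $\nu$ is a mixture of stationary ergodic sources $\mu$. Write $\pi_\mu$ for the frequencies of $\mu$.

Call $\mu$ \emph{good} for length $m$ if two independent samples of length $m$ satisfy
\[
\E L_\omega\ge(\Gamma(\omega\pi_\mu)-\eps)m\qquad\text{for all }\omega\in\Delta .
\]
The functions $\omega\mapsto \E L_\omega/m$ are uniformly Lipschitz. So Theorem~\ref{thm:source} shows that each $\mu$ is good for all large $m$. Fix $m$ so that the good sources carry at least $1-\eps/2$ of the mixture.

Let $k=\lceil1/\eps\rceil$, let $W\ge m/\eps$ be a large integer, and put $T=k^2W$. Divide a string of length $T$ into $k^2$ pieces of length $W$. The \emph{profile} of a piece is the empirical distribution of its substrings of length $m$. Call the string \emph{regular} if all its profiles are within $\eps$, in total variation, of the length-$m$ marginal of one good source. For large $W$, the ergodic theorem shows that a sample of $\nu$ is regular with probability at least $1-\eps$.

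Let $w,w'$ be regular strings whose first pieces have the same profile. Then all their profiles are within $3\eps$ of the marginal of one good $\mu$. Choose a uniform shift $0\le t<kW$ and a uniform residue class modulo $m$. For each $i$ in this class, take a best common subsequence of the length-$m$ substrings at position $i$ of $w$ and position $i+t$ of $w'$, when both exist. Concatenating them gives expected weight
\[
\frac1{mkW}\sum_{0\le j-i<kW}L_\omega(w_i\cdots w_{i+m-1},\,w'_j\cdots w'_{j+m-1}).
\]
The sum includes all pairs of substrings from pieces whose indices differ by $1,\dots,k-1$. There are at least $(k-1)(k^2-k)$ such pairs of pieces. Each contributes at least $(W-m+1)^2(\Gamma(\omega\pi_\mu)-O(\eps))m$. The count vector $\mathbf n(w)$ of $w$ is $(\pi_\mu+O(\eps))T$, so
\begin{equation}\label{eq:block}
L_\omega(w,w')\ge\Gamma(\omega\,\mathbf n(w))-O(\eps)T\qquad\text{for all }\omega\in\Delta .
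\end{equation}

For large $n$ in our subsequence, cut the codewords into blocks of length $T$, ignoring fewer than $T$ symbols at each end. For some common offset, the expected fraction of irregular blocks is at most $3\eps$. So at least half the codewords have at most a $6\eps$ fraction of irregular blocks. For each of these codewords, record which blocks are regular, and record the profile of the first piece of each regular block. There are at most $(1+(W+1)^{q^m})^{n/T}$ records, which is below $2^{Rn/2}$ if $W$ was chosen large enough. Hence two codewords $x,y$ have the same record. Summing \eqref{eq:block} over their regular blocks and using the subadditivity of $\Gamma$ gives (a).

For (b), let $H$ be the convex hull of the count vectors of common subsequences built block by block. We have shown that $\max_{v\in H}\omega\cdot(v-zn)\ge-O(\eps)n$ for every $\omega\in\Delta$. By the minimax theorem, some $v\in H$ has $v_c\ge(z_c-O(\eps))n$ for all $c$. This $v$ is a sum, over the blocks, of the mean count vectors of random common subsequences of those blocks. Make these random choices independently. By Chebyshev's inequality, some outcome has count vector $v+o(n)$.
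\end{proof}

\begin{theorem}\label{thm:main}
Let $\cP$ be a budget on an alphabet of size $q\ge2$.
\begin{enumerate}
\item[(a)] If $\cP\subseteq\cS(a)$ for some $a$ with $\|\bar a\|_1+\|\bar a\|_2>2$, then the capacity is positive.
\item[(b)] If the capacity is positive, then $\cP\subseteq\cS(a)$ for some $a$ with $\|\bar a\|_1+\|\bar a\|_{3/2}>2$.
\item[(c)] For $q=2$, the capacity is positive if and only if $\cP\subseteq\cS(a_0,a_1)$ for some $a_0,a_1>0$ with $(1+a_0)(1+a_1)<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), put $u_c=1+\bar a_c/\|\bar a\|_2$ if $\bar a_c>0$, and $u_c=0$ otherwise. Then $\sigma_2(u)=1$. Let
\[
\beta=\sum_ca_cu_c,\qquad \pi_c=a_cu_c/\beta,\qquad \omega_c=\beta/a_c ,
\]
so that $\omega\pi=u$. The adversary deletes weight at most $\beta n$. A string with count vector $\pi n+O(1)$ therefore retains weight at least
\[
\Bigl(\sum_cu_c-\beta\Bigr)n-O(1)=(\|\bar a\|_1+\|\bar a\|_2)n-O(1).
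\]
For small $\eps$ and large $n$ this exceeds $(2+\eps)n$. So the codebook of Theorem~\ref{thm:codes} is valid.

Now suppose that the capacity is positive. We first gain some room by shortening, as in \cite{Hamai}. Keep the codewords that have the most common prefix of length $\lfloor\delta n\rfloor$, and remove this prefix. For small $\delta>0$, the shortened codebooks have positive rate and are valid for $\lambda\cP$, with some fixed $\lambda>1$. Keep only the most common count vector, and pass to a subsequence on which the frequencies converge to some $\pi$. Put
\[
f(\omega,d)=\Gamma(\omega\pi)-\omega\cdot(\pi-d).
\]

Suppose that some $d\in\cP$ has $f(\omega,d)\ge0$ for all $\omega\in\Delta$. Apply Lemma~\ref{lem:pair}(b) with $z=\pi-d$. It gives two shortened codewords, of some large length $n$, that become equal after at most $(d_c+2\eps)n$ copies of each $c$ are deleted. The set $\lambda\cP=\cP+(\lambda-1)\cP$ contains $d+2\eps\mathbf 1$ for small $\eps$, so this contradicts validity.

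Thus $\max_{d\in\cP}\min_{\omega\in\Delta}f<0$. The function $f$ is convex in $\omega$ and affine in $d$. By the minimax theorem, some $\omega$ has $\max_{d\in\cP}f(\omega,d)<0$, and by continuity we may take $\omega$ strictly positive. Let
\[
\beta=\max_{d\in\cP}\omega\cdot d>0,\qquad a_c=\beta/\omega_c,\qquad u=\omega\pi .
\]
Then $\cP\subseteq\cS(a)$ and $\sum_ca_cu_c=\beta$. For $r\in\{2,3\}$ and $\sigma=\sigma_r(u)$, H\"older's inequality gives
\[
\Gamma(u)<\sum_c(1-a_c)u_c\le\sum_c\bar a_c\bigl(\sigma+(u_c-\sigma)_+\bigr)
\le\sigma_r(u)\bigl(\|\bar a\|_1+\|\bar a\|_{r/(r-1)}\bigr).
\]
Since $\Gamma\ge2\sigma_3$, this proves (b).

For $q=2$ we have $\Gamma\ge2\sigma_2$, so the condition in (a) is also necessary. If $a_0,a_1<1$, it reads $\sqrt{(1-a_0)^2+(1-a_1)^2}>a_0+a_1$, which is equivalent to $(1+a_0)(1+a_1)<2$. If some $a_c\ge1$, both conditions fail. This proves (c).
\end{proof}

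Since $\cS(a)\subseteq\cS(a')$ exactly when $a\le a'$, the conditions for the budget $\cS(a)$ can be tested at $a$ itself. In particular, the ordinary $q$-ary channel has zero capacity for
\[
p\ge1-\frac{2}{q+q^{2/3}} .
\]
This bound is below $1-(4-2\sqrt2)/q$ for every $q\ge3$.

\begin{corollary}
Let $p_0,p_1>0$. The binary channel that may delete up to $p_0n$ zeros and up to $p_1n$ ones has positive capacity if and only if $p_0+p_1+2\sqrt{2p_0p_1}<1$.
\end{corollary}

\begin{proof}
Write $1/a_c=1+\xi_c$. The condition $(1+a_0)(1+a_1)<2$ becomes $\xi_0,\xi_1>0$ and $\xi_0\xi_1>2$. The budget lies in $\cS(a)$ when $p_0+p_1+p_0\xi_0+p_1\xi_1\le1$. The infimum of $p_0\xi_0+p_1\xi_1$ is $2\sqrt{2p_0p_1}$, and it is not attained.
\end{proof}

For example, a code of positive rate can withstand the loss of $0.5n$ zeros together with $0.05n$ ones.

The same tools refine the threshold of the ordinary channel. Define the \emph{threshold at composition $\pi$} by allowing only codewords with count vector $(\pi+o(1))n$.

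\begin{corollary}
For the ordinary channel on any alphabet, the threshold at composition $\pi$ is at least $1-2\sigma_2(\pi)$. Equality holds if at most two entries of $\pi$ exceed $\sigma_2(\pi)$. In particular, binary codes of relative weight $w$ have threshold
\[
\begin{cases}
2\sqrt{2w(1-w)}-1 & \text{if } 1/3\le w\le2/3,\\
\min(w,1-w) & \text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:codes} with unit weights. Under the stated condition, $\sigma_2(\pi)=\sigma_2(\pi_c,\pi_d)$ for the two most frequent symbols $c,d$, so $\Gamma(\pi)\ge2\sigma_2(\pi)$. Restrict a codebook to its most common count vector, and apply Lemma~\ref{lem:pair}(a) with equal weights. The binary formula follows from \eqref{eq:sigma}.
\end{proof}

So for $0<w<1$, the simple attack that deletes every copy of the rarer bit gives the true threshold exactly when that bit has frequency at most $1/3$.

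\section{Conclusion}

We have characterized the convex budgets for which the binary adversarial deletion channel has positive capacity, and found the threshold of the ordinary channel at every relative weight.

For $q\ge3$ the threshold of the ordinary channel remains open. It lies between $1-2/(q+\sqrt q)$ and $1-2/(q+q^{2/3})$. We conjecture that every stationary ergodic source satisfies $\gamma_\omega(\mu)\ge2\sigma_2(\omega\pi)$. By the argument of Section~\ref{sec:sources}, this would make the condition in Theorem~\ref{thm:main}(a) necessary for every alphabet. Our proof for two symbols uses the fact that a walk on an interval crosses each level almost equally often in the two directions. With three symbols the natural walk is two-dimensional and can circulate, and that count fails.

We have not tried to optimize the rates in Theorem~\ref{thm:codes}. It would also be interesting to treat budgets that are not convex, where a single weight vector may no longer suffice.

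\begin{thebibliography}{9}

\bibitem{BH}
P.~Beame and D.-T. Huynh-Ngoc.
On the value of multiple read/write streams for approximating frequency moments.
In \emph{Proc.\ 49th IEEE Symposium on Foundations of Computer Science}, 2008.

\bibitem{BGH}
B.~Bukh, V.~Guruswami, and J.~H{\aa}stad.
An improved bound on the fraction of correctable deletions.
\emph{IEEE Transactions on Information Theory}, 63:93--103, 2017.

\bibitem{Evans}
L.~C. Evans.
\emph{Partial Differential Equations}, second edition.
American Mathematical Society, 2010.

\bibitem{GHL}
V.~Guruswami, X.~He, and R.~Li.
The zero-rate threshold for adversarial bit-deletions is less than $1/2$.
\emph{IEEE Transactions on Information Theory}, 69:2218--2239, 2023.

\bibitem{Hamai}
R.~Hamai.
The zero-rate threshold for adversarial binary deletions.
arXiv:2612.22047, 2026.

\bibitem{KMTU}
I.~A. Kash, M.~Mitzenmacher, J.~Thaler, and J.~Ullman.
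On the zero-error capacity threshold for deletion channels.
In \emph{Information Theory and Applications Workshop}, 2011. arXiv:1102.0040.

\bibitem{Kingman}
J.~F.~C. Kingman.
Subadditive ergodic theory.
\emph{Annals of Probability}, 1:883--909, 1973.

\end{thebibliography}

\end{document}
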